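\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\vs}{\bm s}
\newcommand{\vu}{\bm u}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\hs}{\hat{\bm s}}
\newcommand{\hx}{\hat{\bm x}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\ebox}{\hfill~$\Box$}

\begin{document}

\title{On the Exact Second-Order Term for Finite Block-length Coding at Fixed Bit Error Rate in AWGN}
\author{Claude}
\date{Autonomous unpublished manuscript}
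\maketitle

\begin{abstract}
The converse of Polyanskiy, Poor, and Verd\'u (PPV) locates the finite block-length limit of the AWGN channel at a fixed packet error rate. It does not do so at a fixed bit error rate, because a lost packet might contain only a few wrong bits. We find the second-order term in this case. With $n$ channel uses at a fixed SNR, a per-codeword power constraint, and no feedback, the largest number $k$ of bits that can be sent with bit error rate $p\in(0,\frac12)$ satisfies $k(\ln2-h(p))=nC-\sqrt{nV\ln n}+O(\sqrt{n/\ln n})$, where $C$ is the capacity, $V$ the dispersion, and $h$ the binary entropy. The same back-off holds for every memoryless source with finite source and reproduction alphabets, at any average distortion strictly between its extreme values. Separate source and channel coding is therefore optimal to second order, and Pilc's convergence rate $\sqrt{\ln n/n}$ cannot be improved on this channel. The excess power, the minimum energy per bit, and the best spectral efficiency at large block-length follow.
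\end{abstract}

\begin{IEEEkeywords}
Bit error rate, Converse, Finite block-length regime, Joint source-channel coding, Shannon theory.
\end{IEEEkeywords}

\section{Introduction}

At a fixed packet error rate $P_e$, the additive white Gaussian noise (AWGN) channel carries $nC-\sqrt{nV}Q^{-1}(P_e)+\frac12\ln n+O(1)$ nats in $n$ uses \cite{PPV,TT}, and tight bounds on the constant term are available \cite{Taricco}. Erseghe \cite{Erseghe} showed how to evaluate the underlying PPV converse reliably. He used it to obtain the excess power over Shannon's limit, and observed that the energy per bit is minimized at a spectral efficiency which depends on $n$. He also compared the excess power with that of the codes of \cite{RSU}. Those codes, like many others, are rated by their \emph{bit} error rate (BER). This raises the question of what the corresponding limits are when the BER is the target.

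The first-order answer is Shannon's \cite{Shannon}: $k$ bits at BER $p$ require $k(\ln2-h(p))\le nC$. How fast this limit can be approached is an instance of an old problem on average distortion. Pilc \cite{Pilc} showed in 1968 that separate source and channel coding approaches the optimal distortion as $\sqrt{\ln n/n}$, while his converse was of order $1/n$. The source code alone loses only $O(\ln n/n)$ \cite{ZYW}. The second-order term is known for the probability of exceeding a distortion level \cite{WIK,KV}. These results do not determine it for the average, since they allow the gain on good noise realizations to cancel the loss on bad ones. Such a cancellation does occur when source and channel are matched and no coding is needed \cite{GRV}. The closest earlier result we know of is by Kochman, Ordentlich, and Polyanskiy \cite{KOP}. For uniform bits on a binary symmetric channel with bandwidth expansion, they proved that the excess BER is at least of order $1/\sqrt n$, which leaves a factor $\sqrt{\ln n}$ open.

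Here we settle the order and the constant on the AWGN channel, under a per-codeword power constraint and without feedback. For every memoryless source with finite source and reproduction alphabets, and every distortion strictly between the extreme values, the back-off from $nC$ is $\sqrt{nV\ln n}+O(\sqrt{n/\ln n})$. Its leading term depends neither on the source nor on the target. The proof has two parts. The first extends the PPV converse to arbitrary inputs, with a moment of the error in estimating the codeword in place of $P_e$. The second shows that a scheme close to Shannon's limit must let the receiver estimate its codeword accurately, even though a constant fraction of the bits may be decoded wrongly.

Section~\ref{SC} fixes the notation and states the result. Section~\ref{ES} presents the two parts of the converse, and the matching construction. Section~\ref{EX} works out the consequences for distortion, excess power, energy per bit, and binary codewords. Proofs are deferred to the Appendix.

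\section{The Converse Bound}\label{SC}

\subsection{Notation for the AWGN scenario}

A source word $\vs\in\cA^k$ has independent letters of law $p_s$. An encoder maps it to a codeword $\vx\in\mathbb R^n$ with
\begin{equation}
\|\vx\|^2\le N,\qquad N=n\Omega,
\label{power}
\end{equation}
where $\Omega$ is the signal to noise ratio (SNR) and $N$ is the energy. The receiver observes $\vy=\vx+\vw$, where $\vw\sim\mathcal N(\bm0,\bm I_n)$ is independent of $\vs$, and outputs $\hs=g(\vy)\in\cB^k$. The alphabets $\cA$ and $\cB$ are finite. For a distortion measure $d:\cA\times\cB\to[0,\infty)$, the average distortion of the code is
\[
\overline D=\frac1k\sum_{\ell=1}^k\E[d(s_\ell,\hat s_\ell)].
\]
The BER is the special case of uniform bits and Hamming distortion. We write $k^*(n,\Omega,D)$ for the largest $k$ for which some code has $\overline D\le D$. Encoder and decoder are arbitrary, and can be taken deterministic, since any randomness they use can be fixed without increasing $\overline D$.

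Information is measured in nats. Capacity and dispersion are
\begin{equation}
C=\tfrac12\ln(1+\Omega),\qquad V=\frac{\Omega(2+\Omega)}{2(1+\Omega)^2}.
\end{equation}
We denote by $\cF$ the sphere $\|\vx\|^2=N$, by $Q$ the Gaussian tail function, by $h$ the binary entropy, and by $\dH$ the Hamming distance. We also set $u^+=\max(u,0)$.

Throughout, $0<\Omega\le\Omega_0$ for a fixed $\Omega_0$, and asymptotic statements refer to $N\to\infty$, uniformly in $n$ and $\Omega$. In this range $nC$ and $nV$ are both of order $N$. The letter $K$ stands for constants, not always the same. These, and the constants in $O(\cdot)$, depend only on $\Omega_0$, $p_s$, $d$, and $D$, unless otherwise stated.

\subsection{Notation for binary hypothesis testing}

The PPV converse tests the channel law $p_{y|x}$ against $q_y\sim\mathcal N(\bm0,(1+\Omega)\bm I_n)$. The log-likelihood ratio is
\begin{equation}
\begin{split}
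i(\vx,\vy)&=\ln\frac{p_{y|x}(\vy|\vx)}{q_y(\vy)}\\
&=nC+\frac{\|\vx\|^2+2\langle\vx,\vw\rangle-\Omega\|\vw\|^2}{2(1+\Omega)}.
\end{split}
\label{llr}
\end{equation}
Its law is the same for all $\vx\in\cF$, with mean $nC\le N/2$ and variance $nV\le N$. The missed detection probability
\[
\PMD(\lambda)=\PP[\,i(\vx,\vy)<n\lambda\mid\vx\,],\qquad\vx\in\cF,
\]
is the non-central $\chi^2$ tail evaluated in \cite{Erseghe}. Only its leading term is needed here.

\begin{lemma}\label{tail}
Uniformly for $1\le z\le\sqrt{2\ln N}$ and $N-1\le\|\vx\|^2\le N$,
\[
\PP\big[\,i(\vx,\vy)<nC-z\sqrt{nV}\bigm|\vx\,\big]=(1+o(1))\,Q(z).
\]
\ebox
\end{lemma}

\subsection{Notation for the source}

We assume without loss of generality that $p_s(a)>0$ for all $a$, and that the columns $d(\cdot,b)$, $b\in\cB$, are distinct. The target satisfies
\begin{equation}
\E\big[\min_bd(s_1,b)\big]<D<\min_b\E[d(s_1,b)],
\label{range}
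\end{equation}
so that the rate-distortion function $R(D)$ is positive. We use its parametric form \cite[\S9.4]{Gallager}. There are a number $\beta>0$ and a distribution $\nu$ on $\cB$ for which
\[
j(a,b)=-\beta d(a,b)-\ln\sum_{b'}\nu(b')e^{-\beta d(a,b')}
\]
has two properties. First, $\sum_ap_s(a)e^{j(a,b)}\le1$ for every $b$. Second, the test channel $\nu(b)e^{j(a,b)}$ has output law $\nu$, distortion $D$, and mutual information $R(D)$.

We call $j(\vs,\vb)=\sum_\ell j(s_\ell,b_\ell)$ the \emph{score} of the word $\vb$. By the second property, every code satisfies
\begin{equation}
\E[j(\vs,\hs)]=kR(D)-\beta k(\overline D-D).
\label{mean}
\end{equation}
By the first property and the inequality of arithmetic and geometric means, which is strict for distinct columns,
\[
\kappa=-\ln\max_{b\ne b'}\sum_ap_s(a)\,e^{\frac12j(a,b)+\frac12j(a,b')}
\]
is positive. Hence any two fixed words $\vb,\vb'\in\cB^k$, equal or not, satisfy
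\begin{equation}
\E\big[e^{\frac12j(\vs,\vb)+\frac12j(\vs,\vb')}\big]\le e^{-\kappa\dH(\vb,\vb')}.
\label{bhat}
\end{equation}
For a BER target $p$ we have $R(p)=\ln2-h(p)$, $\beta=\ln\frac{1-p}p$, and $e^{-\kappa}=2\sqrt{p(1-p)}$.

\subsection{Second-order theorem in AWGN}

\begin{theorem}\label{main}
Fix finite alphabets, a source, a distortion measure, and a target $D$ satisfying \eqref{range}. Under constraint \eqref{power}, as $N=n\Omega\to\infty$ with $\Omega\le\Omega_0$,
\begin{equation}
k^*R(D)=nC-\sqrt{nV\ln N}+O\Big(\sqrt{N/\ln N}\Big).
\label{expansion}
\end{equation}
The expansion is attained by separate source and channel coding.\ebox
\end{theorem}

At a fixed SNR, $N$ can be replaced by $n$ in \eqref{expansion}. Since the remainder depends on $N$ only, the theorem also covers arbitrarily large bandwidth. For bits, the target may even vanish with $N$.

\begin{corollary}\label{ber}
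Fix $p_0<\frac12$. Uniformly for BER targets $N^{-1/2}\le p\le p_0$,
\[
k^*(\ln2-h(p))=nC-\sqrt{nV\ln N}+O\bigg(\frac{\sqrt N\ln\ln N}{\sqrt{\ln N}}\bigg).
\]
The upper bound in \eqref{expansion} holds uniformly for all $0<p\le p_0$. The constants depend only on $p_0$ and $\Omega_0$.\ebox
\end{corollary}

All BER targets in this range thus pay, to leading order, the back-off of a packet error rate $N^{-1/2}$.

\section{Evaluation Through the Codeword Estimation Error}\label{ES}

By \eqref{mean}, the task is to find the largest expected score. We write $i$ and $j$ for $i(\vx,\vy)$ and $j(\vs,\hs)$. Weighting the joint law by $e^{-i}$ makes $\vy$ independent of $\vs$, so \eqref{bhat} gives
\begin{equation}
\E[e^{j-i}]\le1.
\label{meta}
\end{equation}
This is the usual hypothesis testing argument. For codewords in $\cF$ it yields Shannon's bound $\E[j]\le nC$. It yields no back-off, because it allows the score to follow the fluctuations of $i$. We show that the score cannot follow them, by tracking the normalized moment
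\begin{equation}
\eta=N^{-3}\,\E\Big[\big\|\vx-\E[\vx|\vy]\big\|^6\Big].
\end{equation}

\subsection{A PPV bound for arbitrary inputs}

Let $p_y$ be the true output density, and let $i^\star=\ln(p_{y|x}(\vy|\vx)/p_y(\vy))$. The mean of $i^\star$ is the mutual information between $\vx$ and $\vy$.

\begin{theorem}\label{soft}
Let $N\ge1$, and let $\vx$ take finitely many values in $\cF$, with any probabilities. Let $\lambda\ge0$ be such that $v=\PMD(\lambda)\le\frac12$. Then
\begin{equation}
\E[(i^\star-n\lambda)^+]\le1+\ln\frac{8N}v+K_0\sqrt{\frac N{\ln(1/v)}}\Big(\frac\eta v\Big)^{1/6},
\label{softeq}
\end{equation}
where $K_0$ is an absolute constant.\ebox
\end{theorem}

With the threshold set by $\PMD(\lambda)=\eta$, this bounds the mutual information by $n\lambda$ plus a remainder. The moment $\eta$ therefore takes the place of the packet error rate, and the codewords need be neither equally likely nor distinguishable.

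\subsection{Good schemes reveal their codeword}

Define the shortfall of a code as
\begin{equation}
\Gamma=\E\big[(nC-N^{3/5}-j)^+\big].
\end{equation}

\begin{theorem}\label{digital}
For large $N$, every code with codewords in $\cF$ and $kR(D)\le N$ satisfies
\begin{equation}
\eta\le K\Big(\frac\Gamma N+N^{-3/5}\ln^3N\Big).
\label{digitaleq}
\end{equation}
The source enters $K$ only through $|\cB|$ and positive lower bounds on $\kappa$ and $R(D)$.\ebox
\end{theorem}

The idea is to rotate the noise into an independent copy in $m$ equal steps. Two consecutive outputs together carry only $O(N/m^2)$ nats more than one of them. If both reproductions have a score near $nC$, then \eqref{bhat} forces them to differ in $O(N/m^2)$ positions. The whole rotation thus changes $O(N/m)$ positions, and the reproduction is nearly a function of $\vs$ alone. A packing argument then recovers the codeword. The finiteness of $\cB$ is essential. Squared Euclidean distance has no triangle inequality, and uncoded transmission of a Gaussian source is optimal with $\eta$ bounded away from zero.

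\subsection{Combining the two bounds}

By Theorem~\ref{soft}, the score can rise above the threshold $n\lambda$ only by an amount proportional to $\eta^{1/6}$. By Theorem~\ref{digital}, the shortfall below it grows linearly in $\eta$. The two effects balance when $\PMD(\lambda)$ is of order $1/\sqrt{N\ln N}$, that is, at the threshold
\begin{equation}
t^*=nC-\sqrt{nV\ln N}.
\end{equation}
We write $B=\sqrt{N/\ln N}$ for the size of the remainder.

\begin{theorem}\label{conv}
For large $N$, every code satisfying \eqref{power} and $kR(D)\le N$ has $\E[j]\le t^*+KB$. The constant depends on the source as in Theorem~\ref{digital}.\ebox
\end{theorem}

\subsection{On the accuracy of the bound}

The matching construction is the one of Pilc \cite{Pilc}, with a source code of logarithmic redundancy as in \cite{ZYW}. We include a proof in order to obtain the remainder uniformly in $\Omega$.

\begin{theorem}\label{ach}
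For large $N$, and every $k$ with $|kR(D)-nC|\le N^{3/5}$, some source code followed by a channel code satisfying \eqref{power} has $\E[j]\ge t^*-KB$.\ebox
\end{theorem}

We do not determine the coefficient of $B$. In the construction it depends on the distortion incurred when the channel decoder fails. The constants in our proofs have not been optimized, so Theorem~\ref{main} is an asymptotic statement and not a numerical bound for short codes.

\section{Application Examples}\label{EX}

\subsection{Asymptotic behavior of the distortion}

Fix $\Omega$ and $D$ as in \eqref{range}, and let $k=nC/R(D)+O(1)$, so that $D$ is Shannon's limit. By \eqref{mean} and Theorems~\ref{conv} and~\ref{ach}, the smallest average distortion is
\begin{equation}
D+\frac{\sqrt{nV\ln n}}{\beta k}+O\Big(\frac1{\sqrt{n\ln n}}\Big).
\end{equation}
Pilc's rate of convergence is therefore exact. In contrast with the excess distortion criterion \cite{WIK,KV}, the dispersion of the source does not appear, and joint coding brings no second-order gain.

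\subsection{Excess power}

As in \cite{Erseghe}, we compare $\Omega$ with the SNR at which Shannon's limit gives the same rate, here $e^{2k^*R(D)/n}-1$. At a fixed SNR, a Taylor expansion of \eqref{expansion} gives the ratio
\begin{equation}
[\Delta\Omega]_{\rm dB}\sim10\log_{10}e\cdot\sqrt{\frac{2(2+\Omega)}\Omega\cdot\frac{\ln n}n}.
\end{equation}
At a fixed packet error rate the same expression holds with $Q^{-1}(P_e)$ in place of $\sqrt{\ln n}$. A BER target lowers Shannon's limit, but the lowered limit is approached more slowly.

\subsection{Optimal parameters choice in the power limited regime}

The spectral efficiency is $\rho=2k/n$, and the energy per bit is $E_b/N_0=\Omega/\rho$. The uniformity in $\Omega$ of Theorem~\ref{main} lets us locate, at fixed BER, the optimum that \cite{Erseghe} observed numerically at fixed packet error rate.

\begin{theorem}\label{energy}
Fix $p\in(0,\frac12)$. As $n\to\infty$, the infimum of $E_b/N_0$ over all SNRs and all codes of block-length $n$ with BER at most $p$ is
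\begin{equation}
(\ln2-h(p))\bigg[1+(1+o(1))\Big(\frac{9\ln n}n\Big)^{1/3}\bigg].
\label{ebn0}
\end{equation}
Every sequence of codes attaining \eqref{ebn0} has
\[
\rho\sim\frac1{\ln2-h(p)}\Big(\frac{8\ln n}{3n}\Big)^{1/3}.
\]
\ebox
\end{theorem}

\subsection{Binary codewords}

\begin{theorem}\label{binary}
Fix $\Omega$, and restrict the codewords to $\{\pm\sqrt\Omega\}^n$. Then Theorem~\ref{main} holds with $C$ and $V$ replaced by the mean and variance of $\ln2-\ln(1+e^{-2\Omega-2\sqrt\Omega w})$, where $w\sim\mathcal N(0,1)$, and with constants that depend on $\Omega$.\ebox
\end{theorem}

\subsection{Further relations with the literature}

Splitting a Gaussian rotation into small steps is the subadditivity of rotation sensitivity, used by Kindler, Kirshner, and O'Donnell \cite{KKO} for the noise sensitivity of sets. Polyanskiy and Verd\'u \cite{PV} controlled the fluctuations of $i^\star$ through its gradient and the Poincar\'e inequality. Tillich and Z\'emor \cite{TZ} applied Gaussian isoperimetry to decoding regions. The converse of \cite{KOP} follows a different route, treating two typical noise levels as the users of a broadcast channel. The factor $\sqrt{\ln n}$ in \eqref{expansion} comes from atypical noise levels, of probability about $1/\sqrt{n\ln n}$.

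\section{Conclusions}

On the AWGN channel with a per-codeword power constraint and no feedback, a fixed bit error rate costs $\sqrt{nV\ln n}$ nats to leading order. The same holds for any finite-alphabet memoryless source at an average distortion in the range \eqref{range}. The reason is that a nearly optimal scheme must reveal its codeword, and is then subject to a PPV bound. The coefficient of $\sqrt{n/\ln n}$ remains open. The argument uses both a continuous noise and a discrete reproduction, so it does not cover discrete channels or continuous reproduction alphabets.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{tail}]
Rotate $\vx$ onto the first axis, and write $\|\vw\|^2=w_1^2+U$, where $U$ is $\chi^2$ with $n-1$ degrees of freedom. Cram\'er's theorem \cite[Ch.~VIII]{Petrov} states that a standardized sum of $n$ i.i.d.\ variables with an exponential moment has upper and lower tails $Q(u)\exp(O((1+u^3)/\sqrt n))$ for $0\le u\le n^{1/6}$. Represent $U$ as an increasing function of a standard normal variable $G$, independent of $w_1$. Since $n\ge N/\Omega_0$, the theorem gives
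\[
U-n=\sqrt{2n}\,G+O(1+G^2)\quad\text{for }|G|\le2\sqrt{\ln N}.
\]
Outside an event of probability at most $2N^{-2}$, both $|G|$ and $|w_1|$ are at most $2\sqrt{\ln N}$. Then \eqref{llr} becomes
\[
i=nC+\frac{2\sqrt N\,w_1-\Omega\sqrt{2n}\,G}{2(1+\Omega)}+O(\ln N).
\]
The fraction is normal with variance $nV$. The required probability is thus $Q(z+O(\ln N/\sqrt N))+O(N^{-2})$, which is $(1+o(1))Q(z)$ in the stated range.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{soft}]
All constants in this proof are absolute.

1) Let $F$ be a real analytic Lipschitz function of $\vw$, and write $\|\nabla F\|_6=(\E\|\nabla F\|^6)^{1/6}$. We claim that, if $\PP[F\le t]\ge u$ with $0<u\le\frac12$, then
\begin{equation}
\E[(F-t)^+]\le\frac{K\,\|\nabla F\|_6}{u^{1/6}\sqrt{\ln(1/u)}}.
\label{iso}
\end{equation}
This is trivial for constant $F$. Otherwise the distribution function $H$ of $F$ is continuous, and $H(F)$ is uniform on $[0,1]$. Let $\mu$ be a median of $F$. By the Gaussian Poincar\'e inequality,
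\[
\E|F-\mu|\le\sqrt{\mathrm{Var}\,F}\le\|\nabla F\|_6.
\]
Since $u^{1/6}\sqrt{\ln(1/u)}$ is bounded, it remains to bound $\mu-t$ when $t<\mu$.

Let $I(s)$ be the standard normal density at $Q^{-1}(s)$. It satisfies $I(s)\ge s\sqrt{\ln(1/s)}/K$ on $(0,\frac12]$. The Gaussian isoperimetric inequality \cite{Borell} states that a set of Gaussian measure $s$ has Gaussian surface measure at least $I(s)$. Apply it to the sets $\{F\le r\}$, $t\le r\le\mu$, for which $u\le H(r)\le\frac12$. The co-area formula and H\"older's inequality give
\[
\begin{split}
\mu-t&\le\E\bigg[\frac{\|\nabla F\|\,1\{t\le F\le\mu\}}{I(H(F))}\bigg]\\
&\le\|\nabla F\|_6\bigg(\int_u^{1/2}I(s)^{-6/5}\,ds\bigg)^{5/6}.
\end{split}
\]
Splitting at $s=\sqrt u$ shows that the integral is at most $Ku^{-1/5}(\ln(1/u))^{-3/5}$. This proves \eqref{iso}.

2) Fix a value of $\vx$. As a function of the noise, $i^\star$ equals
\[
F_{\vx}(\vw)=-\ln\E_{\vx'}\big[e^{\langle\vx'-\vx,\vw\rangle-\frac12\|\vx'-\vx\|^2}\big],
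\]
where $\vx'$ has the input law. This function is analytic, and its gradient is $\vx-\E[\vx|\vy]$, of norm at most $2\sqrt N$. Jensen's inequality gives $F_{\vx}\le2N+\langle\vx-\E[\vx'],\vw\rangle$, and hence $\E[F_{\vx}^+]\le4N$.

3) Let $L_0=\ln(8N/v)$. Since $\E[e^{i^\star-i}]=\E[q_y(\vy)/p_y(\vy)]=1$, we have $\PP[i^\star>i+L_0]\le v/(8N)$. Call a value of $\vx$ exceptional if this event has conditional probability above $v/2$. Exceptional values have total probability at most $1/(4N)$. As $\lambda\ge0$, they contribute at most $1$ to the left side of \eqref{softeq}.

For every other value, $\PP[F_{\vx}\le n\lambda+L_0]\ge v-v/2$. Apply \eqref{iso} with $t=n\lambda+L_0$ and $u=v/2$, and average over $\vx$. By Jensen's inequality the average of $\|\nabla F_{\vx}\|_6$ is at most $\sqrt N\eta^{1/6}$, and \eqref{softeq} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{digital}]
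Let $\delta=(\Gamma+N^{2/5})/N$. Fix an integer $m$ with $2\le m\le N^{1/5}$. Then $N/m^2\ge N^{3/5}$, so that
\begin{equation}
\E\big[(nC-N/m^2-j)^+\big]\le\Gamma.
\label{short}
\end{equation}
Also $e^{-N/m}\le\delta$ for large $N$. Let $\vw'$ be an independent copy of the noise, and set $\vy'=\vx+\vw'$ and $\hs'=g(\vy')$.

1) \emph{The reproduction hardly depends on the noise.} Let $\vartheta=\pi/(4m)$, and for $\ell=0,\dots,m$ define
\[
\vy_\ell=\vx+\cos(2\ell\vartheta)\,\vw+\sin(2\ell\vartheta)\,\vw'.
\]
Thus $\vy_0=\vy$ and $\vy_m=\vy'$, and each pair $(\vs,\vy_\ell)$ has the law of $(\vs,\vy)$. Put $j_\ell=j(\vs,g(\vy_\ell))$ and $d_\ell=\dH(g(\vy_{\ell-1}),g(\vy_\ell))$.

Fix $\ell\ge1$. The vector $\vu=(\vy_{\ell-1}+\vy_\ell)/(2\cos\vartheta)$ equals $\vx/\cos\vartheta$ plus standard Gaussian noise, and $\vy_\ell-\vy_{\ell-1}$ is independent of $(\vs,\vu)$. Let $i'$ be the log-likelihood ratio \eqref{llr} for the SNR $\Omega'=\Omega/\cos^2\vartheta$, evaluated at $(\vx/\cos\vartheta,\vu)$. Since $\tan\vartheta\le1/m$ and $dC/d\Omega\le\frac12$,
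\begin{equation}
\E[i']\le nC+N/m^2,\qquad\mathrm{Var}\,i'\le2N.
\label{pair}
\end{equation}
Weighting by $e^{-i'}$ makes $(\vy_{\ell-1},\vy_\ell)$ independent of $\vs$. By \eqref{bhat}, the variable
\[
\Xi=\tfrac12j_{\ell-1}+\tfrac12j_\ell+\kappa d_\ell-i'
\]
has $\E[\Xi^+]\le\E[e^\Xi]\le1$. Moreover,
\[
\begin{split}
\kappa d_\ell-\frac{3N}{m^2}\le{}&\Xi^++\Big(i'-\E[i']-\frac N{m^2}\Big)^+\\
&+\frac12\sum_{l\in\{\ell-1,\ell\}}\Big(nC-\frac N{m^2}-j_l\Big)^+.
\end{split}
\]
Use \eqref{short}, \eqref{pair}, and $(u-a)^+\le u^2/(4a)$. The right side then has mean at most $1+m^2/2+\Gamma\le N\delta$. Summing over $\ell$, with the triangle inequality for $\dH$, gives
\[
\E\big[(\kappa\dH(\hs,\hs')-3N/m)^+\big]\le mN\delta.
\]
With $r=4N/(\kappa m)$, Markov's inequality yields
\begin{equation}
\PP[\dH(\hs,\hs')>r]\le m^2\delta.
\label{close}
\end{equation}

2) \emph{The reproduction confines $\vy'$ to a small set.} A Hamming ball of radius $r$ in $\cB^k$ has at most
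\[
\sum_{l\le r}\binom kl|\cB|^l\le m^r(1+|\cB|/m)^k\le e^{L-3N/m}
\]
elements, where $L=r\ln m+(k|\cB|+3N)/m$. Since $k\le N/R(D)$,
\begin{equation}
3N^{4/5}\le L\le KN\frac{\ln m}m.
\label{Lsize}
\end{equation}
Call a word $\vb$ heavy if $q_y(g^{-1}(\vb))>e^{-nC+3N/m}$. There are at most $e^{nC-3N/m}$ heavy words. By \eqref{bhat}, a fixed word has score at least $nC-2N/m$ with probability at most $e^{-nC+2N/m}$. By \eqref{short}, the score of $\hs'$ is below $nC-2N/m$ with probability at most $m\delta$. Hence
\[
\PP[\hs'\text{ is heavy}]\le e^{-N/m}+m\delta\le m^2\delta.
\]
Let $\cT(\vb)$ be the union of the regions $g^{-1}(\vb')$ over all words $\vb'$ which are not heavy and satisfy $\dH(\vb,\vb')\le r$. Then
\begin{equation}
q_y(\cT(\vb))\le e^{-nC+L},
\label{small}
\end{equation}
and $\PP[\vy'\notin\cT(\hs)]\le2m^2\delta$. Define
\[
\cX(\vb)=\big\{\vc\in\cF:\ \PP[\vc+\vw\in\cT(\vb)]\ge\tfrac12\big\}.
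\]
Given $(\vs,\vy)$, the law of $\vy'$ is $\mathcal N(\vx,\bm I_n)$. Therefore
\begin{equation}
\PP[\vx\notin\cX(\hs)]\le4m^2\delta.
\label{member}
\end{equation}

3) \emph{The sets $\cX(\vb)$ have small nets.} Suppose that $\cX(\vb)$ contains $M=\lceil e^{2L}\rceil$ points $\vc_1,\dots,\vc_M$ at mutual distances above $\sqrt{24L}$. Let $\mathcal V_1,\dots,\mathcal V_M$ be their Voronoi cells. When $\vc_l$ is sent, the output leaves $\mathcal V_l$ with probability at most $e^{2L}Q(\sqrt{6L})\le e^{-L}\le\frac18$. By Chebyshev's inequality, $i$ exceeds $nC+3\sqrt N$ with probability at most $\frac19$. Since $\frac12-\frac18-\frac19>\frac14$, a change of measure gives
\[
q_y(\cT(\vb)\cap\mathcal V_l)\ge\tfrac14e^{-nC-3\sqrt N}.
\]
Summing over $l$ and comparing with \eqref{small} gives $e^L\le4e^{3\sqrt N}$, which contradicts \eqref{Lsize} for large $N$. A maximal separated subset $\cL(\vb)$ of $\cX(\vb)$ therefore has at most $e^{2L}$ elements, and every point of $\cX(\vb)$ is within $\sqrt{24L}$ of one of them.

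4) \emph{An estimate of the codeword.} Let $\hx(\vy)$ be a point of $\cL(g(\vy))$ nearest to $\vy$, or $\bm0$ if that set is empty. Let $\cL'$ be the union of the sets $\cL(\vb)$ with $\dH(\vb,\hs')\le r$. It has at most $e^{3L}$ elements. Both $\cL'$ and $\vx$ are functions of $(\vs,\vw')$, and so are independent of $\vw$. Except with probability $2e^{3L}Q(\sqrt{8L})\le e^{-L}\le\delta$, we thus have
\begin{equation}
|\langle\vw,\vc-\vx\rangle|\le\sqrt{8L}\,\|\vc-\vx\|\quad\text{for all }\vc\in\cL'.
\label{union}
\end{equation}
Assume that \eqref{union} holds, and that the events in \eqref{close} and \eqref{member} do not occur. Then $\cL(\hs)\subset\cL'$, and some $\vc\in\cL(\hs)$ is within $\sqrt{24L}$ of $\vx$. Expanding $\|\vy-\hx\|^2\le\|\vy-\vc\|^2$ and using \eqref{union} gives
\[
\big(\|\hx-\vx\|-\sqrt{8L}\big)^2\le\big(\|\vc-\vx\|+\sqrt{8L}\big)^2.
\]
Since $\sqrt{24}+2\sqrt8<11$, we conclude that
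\begin{equation}
\PP\big[\|\hx(\vy)-\vx\|>11\sqrt L\big]\le6m^2\delta.
\label{estimate}
\end{equation}

5) \emph{Summation over the scales.} Given $\vy$, let $\tilde\vx$ be a conditionally independent copy of $\vx$, and put $Z=\|\vx-\tilde\vx\|^2/N\le4$. Jensen's inequality gives $\eta\le\E[Z^3]$. The pair $(\tilde\vx,\vy)$ has the law of $(\vx,\vy)$, so it also satisfies \eqref{estimate}.

Take $m=2^l$ for $l=1,\dots,l_0$, where $2^{l_0}\le N^{1/5}<2^{l_0+1}$. By \eqref{Lsize} there is $K\ge8$ such that the nonincreasing sequence $a_l=Kl2^{-l}$ satisfies $\PP[Z>a_l]\le12\cdot4^l\delta$. Since $Z\le a_1$,
\[
\E[Z^3]\le a_{l_0}^3+12\,\delta\sum_{l=2}^{l_0}4^la_{l-1}^3.
\]
The sum is bounded, and $a_{l_0}^3=O(N^{-3/5}\ln^3N)$. This proves \eqref{digitaleq}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{conv}]
Append one coordinate, ignored by the decoder, which raises the energy of every codeword to $N$. This replaces $(n,\Omega)$ by $(n+1,N/(n+1))$. At fixed $N$, the derivatives of $nC$ and $nV$ with respect to $n$ are bounded for $\Omega\le\Omega_0$, so $t^*$ changes by $O(1)$. We may thus assume that all codewords lie in $\cF$.

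Let $n\lambda=t^*$. Lemma~\ref{tail} gives $v=\PMD(\lambda)\sim(2\pi N\ln N)^{-1/2}$. So $Nv$ and $\sqrt{N/\ln(1/v)}$ are both of order $B$, and $N^{-3/5}\ln^3N=o(v)$. Theorem~\ref{digital} gives $\eta/v\le K(1+\Gamma/B)$.

The argument for \eqref{meta} also shows that $\E[e^{j-i^\star}]\le1$, and hence $\E[(j-i^\star)^+]\le1$. By Theorem~\ref{soft},
\[
\E[(j-t^*)^+]\le1+\E[(i^\star-t^*)^+]\le KB(1+\Gamma/B)^{1/6}.
\]
On the other side, $t^*\ge nC-N^{3/5}$ for large $N$, so that $\E[(t^*-j)^+]\ge\Gamma$. With $u=\Gamma/B$ we obtain
\[
\E[j]\le t^*+B\big(K(1+u)^{1/6}-u\big),
\]
and the bracket is bounded above on $u\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ach}]
1) \emph{Channel code.} Let $1\le z\le\sqrt{2\ln N}$, $t=nC-z\sqrt{nV}$, and $M\le e^t/N^2$. Draw $M$ independent codewords from $\mathcal N(\bm0,\Omega\bm I_n)$, conditioned on $N-1\le\|\vx\|^2\le N$. This is the event that a $\chi^2$ variable with $n$ degrees of freedom lies in $[n-1/\Omega,n]$. Its probability is at least a constant times $\min(1,1/(\Omega\sqrt n))$, and hence at least $1/(K\sqrt N)$. The output density, averaged over the code, is therefore at most $K\sqrt Nq_y$.

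Decode to the unique codeword with $i\ge t$, if there is one. By Lemma~\ref{tail}, the error probability of each message, averaged over the code, is at most
\[
(1+o(1))Q(z)+KM\sqrt Ne^{-t}\le2Q(z).
\]
For any distribution of the message, some code thus has error probability at most $2Q(z)$.

2) \emph{Source code.} For $\theta$ near $\beta$, let $T_\theta(b|a)$ be the channel proportional to $\nu(b)e^{-\theta d(a,b)}$. For a distribution $\pi$ on $\cA$, let $F(\pi,\theta)$ and $G(\pi,\theta)$ be the means of $\ln(T_\theta(b|a)/\nu(b))$ and of $d(a,b)$ under $\pi(a)T_\theta(b|a)$. These functions are smooth, and at $(p_s,\beta)$ they equal $R(D)$ and $D$. They satisfy $\partial_\theta F=-\theta\,\partial_\theta G$, where $-\partial_\theta G$ is the average conditional variance of $d$ given $a$. This variance is positive at $(p_s,\beta)$, because otherwise $T_\beta=\nu$ and $R(D)=0$.

By the implicit function theorem, the equation $F(\pi,\theta)=R(D)+\tau$ can be solved for $\theta$ when $\tau$ and $\pi-p_s$ are small. At the solution,
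\[
G=D-\tau/\beta+A(\pi-p_s)+O(\tau^2+\|\pi-p_s\|^2),
\]
where $A$ is a linear form. Let $\pi$ be the type of $\vs$. Rounding $T_\theta$ to a conditional type with the same support changes $F$ and $G$ by $O(1/k)$. A word drawn from $\nu^k$ has that conditional type with probability at least $(k+1)^{-|\cA||\cB|}e^{-k(R(D)+\tau)-K}$ \cite[Ch.~2]{CK}.

A random list of $M$ words, with $\ln M=k(R(D)+\tau)+O(\ln k)$, therefore contains such a word except with probability $e^{-k}$. Now $\E[\pi]=p_s$ and $\E\|\pi-p_s\|^2=O(1/k)$. In particular, types far from $p_s$ have probability $O(1/k)$. So some list has average distortion at most $D-\tau/\beta+O(\tau^2+1/k)$.

3) \emph{Concatenation.} Take $z=\sqrt{\ln N}$, and define $\tau$ by $k(R(D)+\tau)=t^*-K\ln N$, with $K$ large enough that $M\le e^{t^*}/N^2$. Here $k$ is of order $N$, $\tau=O(N^{-2/5})$, and $kQ(z)=O(B)$. Since $d$ is bounded, the concatenation has $\overline D\le D-\tau/\beta+O(B/k)$. By \eqref{mean}, $\E[j]\ge t^*-O(B)$.
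\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By \eqref{mean}, $\overline D\le D$ is equivalent to $\E[j]\ge kR(D)$. For such a code Shannon's converse gives $kR(D)\le nC\le N$, and then Theorem~\ref{conv} gives $kR(D)\le t^*+KB$. In the other direction, apply Theorem~\ref{ach} with $k=\lfloor(t^*-KB)/R(D)\rfloor$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{ber}]
For $p\le p_0$, both $\kappa$ and $R(p)$ are at least their values at $p_0$. So the upper bound is uniform.

For the lower bound, use the channel code above with $z^2=\ln N+2\ln\ln N$. Its error probability is at most $\epsilon=2Q(z)=O(N^{-1/2}\ln^{-3/2}N)$, and its threshold is $t=t^*-O(B\ln\ln N)$. Let $k$ be of order $N$, and let $r=\lfloor k(p-\epsilon)\rfloor$. Then $r/k\ge N^{-1/2}/2$ for large $N$. A random choice of centers shows that $M=\lceil k2^k/\binom kr\rceil$ Hamming balls of radius $r$ cover $\{0,1\}^k$. We have
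\[
\begin{split}
\ln M&\le kR(p)+(k\epsilon+1)\ln(k/r)+O(\ln k)\\
&=kR(p)+O(B).
\end{split}
\]
For $k=\lfloor(t-KB)/R(p)\rfloor$ the index of a ball fits in the channel code, and the BER is at most $r/k+\epsilon\le p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{energy}]
Write $E_b/N_0=R(p)/(1-\xi)$, where $\xi=1-2kR(p)/N$. When $\Omega\to0$ and $N\to\infty$, Theorem~\ref{main} shows that the smallest possible value of $\xi$ is
\begin{equation}
(1+o(1))\bigg(\frac\Omega2+2\sqrt{\frac{\ln N}{n\Omega}}\bigg).
\label{loss}
\end{equation}
The choice $\Omega=(8\ln n/(3n))^{1/3}$ gives \eqref{ebn0}.

Conversely, consider codes with $\xi=O((\ln n/n)^{1/3})$. Shannon's converse gives $\xi\ge1-\ln(1+\Omega)/\Omega$, so $\Omega\to0$. The codewords span at most $2^k$ dimensions, so the same inequality holds with $\Omega$ replaced by $N2^{-k}\ge2kR(p)2^{-k}$. This forces $k\to\infty$, and hence $N\to\infty$.

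Thus $\xi$ is at least \eqref{loss}. Its two terms bound $N$ from above and from below, and show that $\ln N\sim\frac23\ln n$. With $a=2\ln n/(3n)$, the function $\Omega/2+2\sqrt{a/\Omega}$ has minimum $3(a/2)^{1/3}=(9\ln n/n)^{1/3}$. It is within a factor $1+o(1)$ of this value only if $\Omega\sim(4a)^{1/3}$. Finally, $\rho=(1-\xi)\Omega/R(p)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{binary}]
Replace $\cF$ by $\{\pm\sqrt\Omega\}^n$, and $q_y$ by the output law of the uniform input. For every codeword, $i$ is then a sum of $n$ independent copies of the variable in the statement. Cram\'er's theorem gives the estimate of Lemma~\ref{tail}.

Let $e(\Omega)=\E[(1-\tanh(\Omega+\sqrt\Omega w))^2]\le1$ be the minimum mean square error of a binary input. The Poincar\'e inequality gives $V\le\Omega e(\Omega)\le\Omega$, and \cite{GSV} gives $dC/d\Omega=e(\Omega)/2\le\frac12$. These bounds hold at every SNR, so \eqref{pair} remains valid. The proofs of Theorems~\ref{soft}--\ref{conv} use no other property of $q_y$, and no coordinate has to be appended. In the proof of Theorem~\ref{ach}, draw the codewords uniformly from $\cF$, so that the averaged output density is $q_y$ itself.
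\end{IEEEproof}

\end{document}
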